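# Cycle-Free Data-Free Nfer Satisfiability is 2ExpSpace-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rules of the Runtime Verification language nfer derive labeled time intervals from a trace of events. A specification is satisfiable if some trace yields an interval with a given label. Kauffman, Larsen, and Zimmermann showed that satisfiability of cycle-free data-free specifications is NExpTime-hard, gave a non-elementary decision procedure, and conjectured NExpTime-completeness.

We prove that this problem is 2ExpSpace-complete, which refutes the conjecture, and that its shortest satisfying traces are triply exponential in the worst case. The lower bounds need only two event identifiers and three exclusive rules. For cycle-free data-free specifications without nested exclusion, the problem is NExpTime-complete. We also show that cycle-free satisfiability with finite data is 2ExpSpace-complete, and that data-free universality over nonempty traces is coNP-complete.

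## 1 Introduction

Nfer is a rule language for summarizing event traces, designed for the analysis of spacecraft telemetry [6]. An inclusive rule combines two intervals that stand in a given temporal relation. An exclusive rule copies an interval provided that no interval of some other kind is related to it. Repeated application builds a hierarchy of intervals on top of the raw events.

Kauffman and Zimmermann [8] classified the complexity of evaluating a specification on a known trace. Kauffman, Larsen, and Zimmermann [7] then studied the data-free fragment and its satisfiability problem, which asks whether a target label can be produced at all. They proved it undecidable in general and decidable when the rules have no cyclic dependencies. For cycle-free specifications they left a wide gap. Their lower bound is NExpTime, while their algorithm translates to first-order logic on words and is non-elementary. They conjectured that exponentially long traces always suffice, so that the lower bound is tight. To our knowledge, neither bound has been improved since.

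Related formalisms show that much depends on the form of negation. Stockmeyer [11] proved that emptiness is non-elementary for expressions with concatenation and unrestricted complement. Without concatenation, and under the homogeneity assumption, Bozzelli et al. [2] proved that the logic of sub-intervals is PSpace-complete, and Della Monica et al. [3] proved that the logic of prefixes and suffixes is elementary. The former result uses the fact that, for a fixed right endpoint, the information carried by an interval changes monotonically with its left endpoint. This is the closest precedent for our upper bound. Nfer does have concatenation, so we apply monotonicity to sets of automaton states instead of sets of subformulas.

In this article, we close the gap: cycle-free data-free satisfiability is 2ExpSpace-complete. For the upper bound, we show that excluding a sub-interval costs an automaton only three additional states once the trace carries a suitable annotation. Nesting exclusive rules therefore does not build a tower of exponentials. For the lower bound, we compare mirrored binary addresses by intersection, a technique from the study of regular expressions with intersection (Fürer [4]; see also Hunt [5]). We make the addresses exponentially long by repeated doubling, as in [9] and [7]. By the space hierarchy theorem, the problem is not even in ExpSpace, so the conjecture fails unconditionally.

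We also locate the point at which it fails. The conjecture holds if no excluded identifier itself depends on an exclusive rule, and one level of nesting already gives the full complexity.

| Cycle-free data-free specifications | Satisfiability | Shortest satisfying trace |
|---|---|---|
| exclusion depth at most 1 | NExpTime-complete | at most exponential |
| exclusion depth at most $d$, for fixed $d\ge2$ | 2ExpSpace-complete | triply exponential in the worst case |
| any exclusion depth | 2ExpSpace-complete | triply exponential in the worst case |

Finally, we answer two further questions from [7]. Satisfiability of cycle-free specifications with finite data is decidable, and again 2ExpSpace-complete. Deciding whether a data-free specification produces its target on every nonempty trace is coNP-complete.

## 2 Data-Free nfer

We use the definitions of [7]. Let $\mathcal I$ be a finite set of identifiers and $\Sigma\subseteq\mathcal I$ a nonempty set of event identifiers. An *event* is a pair $(a,t)\in\Sigma\times\mathbb N$. A *trace* is a finite sequence of events with nondecreasing timestamps. All traces in this article are nonempty. An *interval* is a triple $(\eta,s,e)\in\mathcal I\times\mathbb N\times\mathbb N$ with $s\le e$, and a *pool* is a set of intervals.

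A *factor* of a word is a contiguous subword, and $u^R$ is the reversal of $u$. Hardness always refers to polynomial-time many-one reductions.

### 2.1 Syntax

A specification $D$ is a finite list of inclusive rules $\eta\leftarrow\eta_1\oplus\eta_2$ and exclusive rules $\eta\leftarrow\eta_1\ \mathbf{unless}\ \ominus\ \eta_2$. The predicates $\oplus$ and $\ominus$ are listed below. We call $\eta$ the *head* of the rule and say that an exclusive rule *excludes* $\eta_2$. The *copy rule* $\eta\leftarrow\eta_1$ abbreviates $\eta\leftarrow\eta_1\ \mathbf{coincide}\ \eta_1$.

The graph $G(D)$ has the rules as its vertices. It has an edge from $\delta$ to $\delta'$ if the head of $\delta$ occurs on the right-hand side of $\delta'$. Exclusive rules are never allowed on a cycle, and $D$ is *cycle-free* if $G(D)$ has no cycle at all.

We use three measures of a nonempty cycle-free specification.

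- The *size* $\|D\|$ is the number of rules plus $|\Sigma|$.
- The *height* is the largest number of rules on a path of $G(D)$.
- The *exclusion depth* is the largest value of the least function $d\colon\mathcal I\to\mathbb N$ that satisfies $d(\eta)\ge\max(d(\eta_1),d(\eta_2))$ for every inclusive rule and $d(\eta)\ge\max(d(\eta_1),d(\eta_2)+1)$ for every exclusive rule.

Thus, exclusion depth at most one means that excluded identifiers are derived by inclusive rules alone.

### 2.2 Semantics

An inclusive rule produces $(\eta,s,e)$ from intervals $(\eta_1,s_1,e_1)$ and $(\eta_2,s_2,e_2)$ of the current pool as follows.

| $\oplus$ | Condition | $(s,e)$ |
|---|---|---|
| **before** | $e_1<s_2$ | $(s_1,e_2)$ |
| **meet** | $e_1=s_2$ | $(s_1,e_2)$ |
| **during** | $s_2\le s_1,\ e_1\le e_2$ | $(s_2,e_2)$ |
| **coincide** | $s_1=s_2,\ e_1=e_2$ | $(s_1,e_1)$ |
| **start** | $s_1=s_2$ | $(s_1,\max(e_1,e_2))$ |
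| **finish** | $e_1=e_2$ | $(\min(s_1,s_2),e_1)$ |
| **overlap** | $s_1<e_2,\ s_2<e_1$ | $(\min(s_1,s_2),\max(e_1,e_2))$ |
| **slice** | $s_1<e_2,\ s_2<e_1$ | $(\max(s_1,s_2),\min(e_1,e_2))$ |

An exclusive rule produces $(\eta,s_1,e_1)$ from $i_1=(\eta_1,s_1,e_1)$ unless the pool holds an interval $i_2=(\eta_2,s_2,e_2)$ with $i_2\ne i_1$ that satisfies the following condition.

| $\ominus$ | Condition |
|---|---|
| **after** | $s_1>e_2$ |
| **follow** | $s_1=e_2$ |
| **contain** | $s_1\le s_2,\ e_2\le e_1$ |

The requirement $i_2\neq i_1$ matters only if $\eta_1=\eta_2$.

Evaluation on a trace $\tau$ starts with the intervals $(a,t,t)$ for the events $(a,t)$ of $\tau$. The strongly connected components of $G(D)$ are processed in topological order, each adding the intervals it produces until nothing changes. The resulting pool is $T[\![D]\!]\tau$. It can be computed in time polynomial in $D$ and $\tau$ [7, Section 4].

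Rules compare timestamps but never create them. We may therefore rename the distinct timestamps of a trace to $1,\dots,m$ and identify the trace with a word $w=w_1\cdots w_m$, where $w_i\subseteq\Sigma$ is the nonempty set of identifiers at time $i$. A *span* is a pair $(s,e)$ with $1\le s\le e\le m$. It is *atomic* if $s=e$. We write $[\![\eta]\!]_w$ for the set of spans that receive the label $\eta$.

If $D$ is cycle-free, each rule is applied after all intervals for its right-hand side are known. Then $[\![\eta]\!]_w$ is the union of $\{(i,i):\eta\in w_i\}$ and the results of the rules with head $\eta$.

## 3 Satisfiability of Cycle-Free nfer

An instance of the satisfiability problem consists of $D$, $\Sigma$, and a target identifier $\eta_T$. The question is whether there is a trace $\tau$ over $\Sigma$ such that $T[\![D]\!]\tau$ contains an $\eta_T$-labeled interval. We call such a trace a *witness*.

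**Theorem 1.** *Satisfiability of cycle-free data-free nfer specifications is 2ExpSpace-complete.*

The two bounds are proved in Sections 3.1 and 3.2. We then consider specifications without nested exclusion and specifications with finite data.

### 3.1 Cycle-Free Data-Free Satisfiability is in 2ExpSpace

We separate the contributions of size and height, which will be needed in Section 3.4.

**Theorem 2.** *Satisfiability of a cycle-free data-free specification $D$ of height $h$ is decidable in space $\|D\|^{2^{O(h)}}$. If $D$ is satisfiable, it has a witness with at most $2^{\|D\|^{2^{O(h)}}}$ events.*

As $h\le\|D\|$, the problem is in 2ExpSpace. For every fixed height it is in PSpace. The proof has three steps.

1. We express all rules by unions, existential joins, and a single form of negation.
2. We recognize each resulting set of spans by an automaton with doubly exponentially many states. Its transitions may depend on the entire trace.
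3. We show that this dependence is captured by an annotation that can be guessed and checked one position at a time.

**Step 1: networks.** A *network* is a finite directed acyclic graph of gates. On a word $w$, each gate has a set of spans as its value. There are four kinds of gates.

- An *event gate* for $a\in\Sigma$ has the value $\{(i,i):a\in w_i\}$.
- A *union gate* has any number of inputs and returns their union.
- A *join gate* has inputs $A,B$ and carries a Boolean combination $\varphi$ of order comparisons between the variables $s,e,s_1,e_1,s_2,e_2$. It returns the spans $(s,e)$ such that $\varphi$ holds for some $(s_1,e_1)\in A$ and $(s_2,e_2)\in B$.
- An *avoidance gate* has one input $B$ and returns
$$\mathrm{Av}(B)=\{(s,e):\text{there is no }(s',e')\in B\text{ with }s\le s'\le e'\le e\}.$$

Intersection is a join. A join may also use the same gate for both inputs and ignore the second.

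**Lemma 1.** *From a cycle-free data-free $D$ of height $h$, one can compute in polynomial time a network with $O(\|D\|)$ gates and depth $O(h)$ in which a designated gate has the value $[\![\eta_T]\!]_w$ on every word $w$.*

*Proof.* Each identifier that is in $\Sigma\cup\{\eta_T\}$ or occurs in $D$ gets a union gate. It collects the event gate of the identifier, if there is one, and the results of the rules with that head. It remains to compute the result of a rule from $A=[\![\eta_1]\!]_w$ and $B=[\![\eta_2]\!]_w$ with a constant number of gates. An inclusive rule is a single join.

A **contain** rule with $\eta_1\ne\eta_2$ yields $A\cap\mathrm{Av}(B)$. If $\eta_1=\eta_2$, use a join to form the set $B'$ of spans that properly contain a span of $B$. A span contains a member of $B'$ exactly when it properly contains a member of $B$. Hence the rule yields $A\cap\mathrm{Av}(B')$.

For the other exclusive rules, let $Z$ be a set of atomic spans. Then $(s,s)\in\mathrm{Av}(Z)$ iff $(s,s)\notin Z$. Therefore
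$$\mathrm{Drop}(A,Z)=\{(s,e)\in A:(s,s)\notin Z\}$$
is a join of $A$ and $\mathrm{Av}(Z)$. Each of the following sets is obtained from $B$ by a join:
$$
\begin{aligned}
Z_1&=\{(s,s):\text{a span of }B\text{ ends before }s\},\\
Z_2&=\{(s,s):\text{a span of }B\text{ ends at }s\},\\
Z_3&=\{(s,s):\text{a non-atomic span of }B\text{ ends at }s\}.
\end{aligned}
$$
An **after** rule yields $\mathrm{Drop}(A,Z_1)$, since no interval lies after itself. A **follow** rule with $\eta_1\ne\eta_2$ yields $\mathrm{Drop}(A,Z_2)$. For a **follow** rule with $\eta_1=\eta_2$, split $A$ by two joins into its non-atomic part $A'$ and its atomic part $A''$. The rule yields $\mathrm{Drop}(A',Z_2)\cup\mathrm{Drop}(A'',Z_3)$. ∎

**Step 2: programs.** Fix a word $w$ of length $m$. We describe a span $(s,e)$ by placing a mark $\vdash$ at position $s$ and a mark $\dashv$ at position $e$.

A *program* consists of a finite set $Q$ of states, sets $Q^{\rm in},Q^{\rm fin}\subseteq Q$ of initial and final states, and a relation $\Delta_i^X\subseteq Q\times Q$ for each position $i$ and each $X\subseteq\{\vdash,\dashv\}$. It *accepts* a span if there are states $q_0,\dots,q_m$ with $q_0\in Q^{\rm in}$, $q_m\in Q^{\rm fin}$, and $(q_{i-1},q_i)\in\Delta_i^{X_i}$ for all $i$. Here $X_i$ is the set of marks at position $i$. We write $\Delta_i^X(R)$ for the image of $R\subseteq Q$.

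We construct for each gate a program that accepts exactly the spans in its value. The sets $Q,Q^{\rm in},Q^{\rm fin}$ will not depend on $w$.

*Event gates.* The program for $a$ has one state, which is initial and final. It has a loop in every $\Delta_i^\emptyset$, a loop in $\Delta_i^{\vdash\dashv}$ if $a\in w_i$, and no other transitions.

*Union gates.* Take the disjoint union of the programs for the inputs.

*Join gates.* The program runs the two input programs in parallel and guesses their marks. A state is a triple $(p,q,o)$. Here $p$ and $q$ are states of the input programs, and $o$ is an ordered partition of a subset of $\{s,e,s_1,e_1,s_2,e_2\}$. It records the order of the endpoints seen so far.

On reading $X$ at position $i$, the program chooses sets of marks $X'$ and $X''$. It advances the first input program on $X'$ and the second on $X''$. Let $Y$ be the set of variables whose positions are marked by $X$, $X'$, and $X''$. The transition requires that no member of $Y$ already occurs in $o$, and it appends $Y$ to $o$ if $Y\ne\emptyset$.

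A state is initial if $p,q$ are initial and $o$ is empty. It is final if $p,q$ are final, $o$ contains all six variables, and the order given by $o$ satisfies $s_1\le e_1$, $s_2\le e_2$, and $\varphi$. An accepting run on $(s,e)$ thus consists of accepting runs of the input programs on two spans for which $\varphi$ holds. The number of possible $o$ is an absolute constant $c\ge4$.

*Avoidance gates.* Complementing the input program would cost an exponential. To avoid this, we use that only few sets of its states are relevant at any one position. Let $(Q,Q^{\rm in},Q^{\rm fin},\Delta)$ be the program for the input $B$. For $0\le i\le m$, define the following sets.

- $P_i$ contains the states reachable from $Q^{\rm in}$ by reading positions $1,\dots,i$ without marks.
- $S_i$ contains the states from which $Q^{\rm fin}$ is reachable by reading positions $i+1,\dots,m$ without marks.
- For $1\le s\le i+1$, $R_i(s)$ contains the states reachable from $Q^{\rm in}$ by reading positions $1,\dots,i$ with $\vdash$ at one position in $[s,i]$ and no other mark.
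- $C_i=\{R_i(s):1\le s\le i+1\}$.

For $1\le i\le m$ and $R\subseteq Q$, put
$$\mathrm{step}_i(R)=\Delta_i^\emptyset(R)\cup\Delta_i^{\vdash}(P_{i-1}).$$
Say that $R$ is *hit at $i$* if
$$\bigl(\Delta_i^{\dashv}(R)\cup\Delta_i^{\vdash\dashv}(P_{i-1})\bigr)\cap S_i\neq\emptyset .$$

**Lemma 2.**

1. *Each $C_i$ is a chain under inclusion. In particular, its members have distinct cardinalities.*
2. *For $1\le s\le i\le m$, we have $R_i(s)=\mathrm{step}_i(R_{i-1}(s))$.*
3. *For $1\le s\le i\le m$, the set $R_{i-1}(s)$ is hit at $i$ iff $(s',i)\in B$ for some $s'\in[s,i]$.*

*Proof.* By definition, $R_i(1)\supseteq R_i(2)\supseteq\dots\supseteq R_i(i+1)=\emptyset$. This is the first item.

For the second, a run contributing to $R_i(s)$ reads $\vdash$ either in $[s,i-1]$ or at $i$. These cases give the two terms of $\mathrm{step}_i$.

For the third, consider an accepting run on $(s',i)$ with $s\le s'\le i$. If $s'<i$, it enters position $i$ in a state of $R_{i-1}(s)$ and reads $\dashv$. If $s'=i$, it enters in a state of $P_{i-1}$ and reads both marks. In either case it leaves position $i$ in a state of $S_i$. Conversely, by the definitions of these sets, any such transition extends to an accepting run on a span $(s',i)$ with $s\le s'\le i$. ∎

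Consequently, $(s,e)\in\mathrm{Av}(B)$ iff there is no $i\in[s,e]$ at which $R_{i-1}(s)$ is hit. The program for $\mathrm{Av}(B)$ follows the sets $R_i(s)$, but stores only their cardinalities. Its states are $0,\dots,|Q|$, an initial state $\mathsf{wait}$, and a final state $\mathsf{done}$. Its transitions at position $i$ are the following.

| Marks | Transition | Condition |
|---|---|---|
| none | $\mathsf{wait}\to\mathsf{wait}$ and $\mathsf{done}\to\mathsf{done}$ | always |
| $\vdash$ | $\mathsf{wait}\to\lvert\mathrm{step}_i(\emptyset)\rvert$ | $\emptyset$ is not hit at $i$ |
| none | $\lvert R\rvert\to\lvert\mathrm{step}_i(R)\rvert$ | $R\in C_{i-1}$ is not hit at $i$ |
| $\dashv$ | $\lvert R\rvert\to\mathsf{done}$ | $R\in C_{i-1}$ is not hit at $i$ |
| $\vdash,\dashv$ | $\mathsf{wait}\to\mathsf{done}$ | $\emptyset$ is not hit at $i$ |

**Example 1.** Let $B$ consist of all spans $(s,s+2)$. A program for $B$ waits until it reads $\vdash$, enters a state $p$, moves to $q$ at the next position, and then expects $\dashv$. For $i\ge2$ the chain $C_i$ is $\emptyset\subset\{p\}\subset\{p,q\}$, and only the last of these sets is hit. The new program counts $1,2$ from position $s$ on and blocks if the span has a third position. It therefore accepts the spans with $e\le s+1$.

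**Lemma 3.** *In a network with $g$ gates and depth $d$, the program of each gate accepts exactly the spans in its value and has at most $W=(cg)^{2^d}$ states.*

*Proof.* We use induction over the network. Correctness remains to be checked only for avoidance gates.

On a span $(s,e)$, the program is in $\mathsf{wait}$ until it reads position $s$, where it tests $\emptyset=R_{s-1}(s)$. If $s<e$ and the test succeeds, it enters $|R_s(s)|$. Now suppose it is in state $|R_{i-1}(s)|$ before a position $i\in(s,e]$. By Lemma 2(1), the only member of $C_{i-1}$ with this cardinality is $R_{i-1}(s)$. So the program blocks if this set is hit at $i$. Otherwise it moves to $\mathsf{done}$ if $i=e$, and to $|R_i(s)|$ if $i<e$, by Lemma 2(2). By Lemma 2(3), it accepts iff $(s,e)\in\mathrm{Av}(B)$.

Gates without inputs have at most $W_0=1$ states. If the inputs of a gate have at most $W_j\ge1$ states each, the gate has at most $\max(gW_j,\,cW_j^2,\,W_j+3)\le cgW_j^2$ states. With $W_{j+1}=cgW_j^2$ we get $cgW_d=(cg)^{2^d}$. ∎

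**Step 3: profiles.** The transitions for an avoidance gate depend on $P_{i-1}$, $C_{i-1}$, and $S_i$, and hence on the whole word. However, these sets are determined by the boundary conditions
$$P_0=Q^{\rm in},\qquad C_0=\{\emptyset\},\qquad S_m=Q^{\rm fin}\tag{1}$$
and the local equations
$$
\begin{aligned}
P_i&=\Delta_i^\emptyset(P_{i-1}),\\
C_i&=\{\mathrm{step}_i(R):R\in C_{i-1}\}\cup\{\emptyset\},\\
S_{i-1}&=\{q:\Delta_i^\emptyset(\{q\})\cap S_i\ne\emptyset\}.
\end{aligned}\tag{2}
$$

A *profile* assigns a triple $(P,C,S)$ to every avoidance gate. Here $P$ and $S$ are sets of states of the input program of that gate, and $C$ is a nonempty chain of such sets. A chain has at most $W+1$ members, so a profile takes $O(gW^2)$ bits. A profile is *initial* if every triple has $P=Q^{\rm in}$ and $C=\{\emptyset\}$. It is *final* if every triple has $S=Q^{\rm fin}$.

Given profiles $\alpha,\alpha'$ and a nonempty $\sigma\subseteq\Sigma$, we can compute the transition relations of all gates for one position. We apply the constructions of Step 2 in topological order, using $\sigma$ for $w_i$, the triples of $\alpha$ for $(P_{i-1},C_{i-1},S_{i-1})$, and those of $\alpha'$ for $(P_i,C_i,S_i)$. We draw an edge $\alpha\xrightarrow{\sigma}\alpha'$ if (2) then holds at every avoidance gate. This can be tested in time polynomial in $g$ and $W$.

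**Lemma 4.** *Every word $w$ of length $m\ge1$ labels exactly one path $\alpha_0,\dots,\alpha_m$ from an initial to a final profile. On this path, $\alpha_i$ consists of the triples $(P_i,C_i,S_i)$ defined from $w$ in Step 2, and the relations computed on the $i$-th edge are those of position $i$.*

*Proof.* The triples defined from $w$ satisfy (1) and (2), so they form such a path.

Now take any path with label $w$ from an initial to a final profile. We show by induction over the gates, for all positions at once, that its triples and relations are the ones from Step 2. For event, union, and join gates, the relations are determined by the letter and the relations of the inputs.

At an avoidance gate, the relations of the input are correct by the induction hypothesis. Then (1) and (2) determine all $P_i$ from left to right, then all $C_i$ from left to right, and all $S_i$ from right to left. So the triples of the gate are correct, and hence so are its relations. ∎

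We can now prove the upper bound.

*Proof of Theorem 2.* Take the network of Lemma 1 and add an avoidance gate whose input is the gate for $\eta_T$. Call an edge $\alpha\xrightarrow{\sigma}\alpha'$ *productive* if, at this new gate, the largest member of the chain in $\alpha$ is hit on that edge.

On the path of a word $w$, the largest member of $C_{i-1}$ is $R_{i-1}(1)$. By Lemmas 2(3), 3, and 4, the $i$-th edge is therefore productive iff a span of $[\![\eta_T]\!]_w$ ends at $i$. Thus $D$ is satisfiable iff some path from an initial to a final profile has a productive edge.

Such a path can be guessed edge by edge in space polynomial in $g$ and $W$. We have $g=O(\|D\|)$ and $W=\|D\|^{2^{O(h)}}$, so Savitch's theorem gives the space bound.

We may remove all loops before and after a chosen productive edge. The length of the path is then at most twice the number of profiles, which is $2^{O(gW^2)}$. Each letter contributes at most $|\Sigma|$ events, and the bound on witnesses follows. ∎

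### 3.2 Cycle-Free Data-Free Satisfiability is 2ExpSpace-Hard

**Theorem 3.** *Satisfiability is 2ExpSpace-hard for cycle-free data-free specifications with two event identifiers, three exclusive rules, and exclusion depth two. Moreover, for every $n\ge1$ there is a satisfiable specification of this kind with $O(n)$ rules whose witnesses all have at least $2^{2^{2^n}}$ events.*

We reduce from a tiling problem. A *tiling system* is a tuple $(\Theta,H,V,I,F)$ with a finite set $\Theta$ of tiles, $H,V\subseteq\Theta^2$, and $I,F\subseteq\Theta$. A *tiling of width $K$ with $r\ge1$ rows* is a sequence $t_0,\dots,t_{rK-1}$ of tiles such that

- $t_0\in I$ and $t_{rK-1}\in F$,
- $(t_i,t_{i+1})\in H$ whenever $K$ does not divide $i+1$, and
- $(t_i,t_{i+K})\in V$ whenever $i+K<rK$.

**Proposition 1.** *Given a tiling system and $n\ge1$ in unary, it is*

1. *NExpTime-hard to decide whether there is a tiling of width $2^n$ with $2^n$ rows;*
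2. *2ExpSpace-hard to decide whether there is a tiling of width $2^{2^n}$ with any number of rows.*

*Proof.* Both statements are standard for Wang tiles, where adjacent sides must have the same color, the border of the rectangle must be white, and the top left tile is prescribed; see [12] and [10, Theorems 3 and 5].

To obtain our format, equip each Wang tile with four flags, one per side, and allow a flag to be set only if that side is white. The relation $H$ requires matching colors and equal top and bottom flags. The relation $V$ requires matching colors and equal left and right flags. Let $I$ contain the copies of the prescribed tile with top and left flags set, and let $F$ contain all tiles with bottom and right flags set. The flags propagate from these two corners and force a white border. Conversely, in a Wang tiling we can set the flags exactly along the border. ∎

The reduction has three steps.

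1. We give rules that implement union, intersection, and concatenation of languages.
2. We code a larger alphabet by two event identifiers.
3. We describe tilings of doubly exponential width by forbidden factors.

**Step 1: language operations.** Let $\Sigma=\{a,b\}$. Write $0,1,2$ for the sets $\{a\},\{b\},\{a,b\}$, so that traces are the nonempty words over $\Omega=\{0,1,2\}$. An identifier $\eta$ *denotes* $L\subseteq\Omega^+$ if, for every word $w$,
$$[\![\eta]\!]_w=\{(s,e):w_s\cdots w_e\in L\}.$$
For instance, $a$ denotes $\{0,2\}$. Let $D_1$ consist of the following inclusive rules.

| Rules | Language denoted by the head |
|---|---|
| $\mathtt{PT}\leftarrow a$ and $\mathtt{PT}\leftarrow b$ | $\Omega$ |
| $\mathtt{TWO}\leftarrow a\ \mathbf{coincide}\ b$ | $\{2\}$ |
| $\mathtt{LT}\leftarrow\mathtt{PT}\ \mathbf{before}\ \mathtt{PT}$ | words of length at least 2 |
| $\mathtt{LONG}\leftarrow\mathtt{LT}\ \mathbf{meet}\ \mathtt{LT}$ | words of length at least 3 |
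| $\mathtt{ALL}\leftarrow\mathtt{PT}$ and $\mathtt{ALL}\leftarrow\mathtt{LT}$ | $\Omega^+$ |

As in [7], we find neighboring positions with a **contain** rule. Let $D_2$ consist of the following rules.

| Rule | Language denoted by the head |
|---|---|
| $\mathtt{STEP}\leftarrow\mathtt{LT}\ \mathbf{unless\ contain}\ \mathtt{LONG}$ | $\Omega^2$ |
| $\mathtt{BIN}\leftarrow\mathtt{ALL}\ \mathbf{unless\ contain}\ \mathtt{TWO}$ | $\{0,1\}^+$ |
| $\mathtt{ZERO}\leftarrow a\ \mathbf{coincide}\ \mathtt{BIN}$ | $\{0\}$ |
| $\mathtt{ONE}\leftarrow b\ \mathbf{coincide}\ \mathtt{BIN}$ | $\{1\}$ |

Suppose that $\eta_1$ and $\eta_2$ denote $L_1$ and $L_2$, and that $\eta,\eta'$ are fresh. Two copy rules make $\eta$ denote $L_1\cup L_2$. One **coincide** rule makes it denote $L_1\cap L_2$. The rules
$$\eta'\leftarrow\eta_1\ \mathbf{meet}\ \mathtt{STEP},\qquad \eta\leftarrow\eta'\ \mathbf{meet}\ \eta_2\tag{3}$$
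make it denote $L_1L_2$, since they combine an $\eta_1$-span $(s,k)$ with an $\eta_2$-span $(k+1,e)$.

**Step 2: larger alphabets.** Let $\Gamma=\Lambda\cup\{\diamond\}$, where $\Lambda=\{\gamma_1,\dots,\gamma_p\}$ is nonempty and $\diamond\notin\Lambda$. A *circuit* over $\Gamma$ is a list of definitions of languages. Each defines a singleton $\{\gamma\}$ with $\gamma\in\Gamma$, or $\Gamma^+$, or $\Lambda^+$, or the union, intersection, or concatenation of two earlier languages. A language may be used many times. In particular, $L^k$ is obtained from $L$ with $O(\log k)$ definitions. The empty language is the intersection of two different singletons.

A word *avoids* a language if none of its factors, including the word itself, belongs to that language.

**Lemma 5.** *Given a circuit defining languages $\mathit{Good}$ and $\mathit{Bad}$, one can construct in polynomial time a cycle-free data-free specification over $\{a,b\}$, with three exclusive rules and exclusion depth two, that is satisfiable iff some $u\in\mathit{Good}$ avoids $\mathit{Bad}$. Every witness has at least as many events as the shortest such $u$ has letters. For fixed $\Gamma$, the number of rules is linear in the length of the circuit.*

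*Proof.* Define a morphism $\kappa\colon\Gamma^+\to\Omega^+$ by $\kappa(\gamma_j)=10^j1$ and $\kappa(\diamond)=2$. Call the images of letters *code words*, and call a word *framed* if it begins and ends with a code word. Let
$$J=\{02,\ 20,\ 0^{p+1},\ 010\}\ \cup\ \{x1y:x,y\in\{1,2\}\}.$$
We need two facts.

(a) *Every occurrence of a code word in $\kappa(u)$ is the image of one position of $u$.* This is clear for $2$. An occurrence of $10^j1$ is a maximal run of zeros with its two neighbors, so it too comes from one position. In particular, $\kappa$ is injective, and every framed factor of $\kappa(u)$ is the image of a factor of $u$.

(b) *A framed word lies in $\kappa(\Gamma^+)$ iff it avoids $J$.* Images avoid $J$ by inspection. Conversely, in a framed word avoiding $J$, every maximal run of zeros has length at most $p$ and has a $1$ on both sides. Also, every $1$ is adjacent to exactly one $0$. For an inner position this follows from $J$, and for the first and last positions it follows from the frame. So the runs of zeros with their neighbors, together with the letters $2$, partition the word into code words.

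Now translate each language $L$ of the circuit into a language $L'\subseteq\Omega^+$. Replace $\{\gamma\}$ by $\{\kappa(\gamma)\}$, and replace $\Gamma^+$ and $\Lambda^+$ by
$$\kappa(\Gamma)\cup\kappa(\Gamma)^2\cup\kappa(\Gamma)\,\Omega^+\kappa(\Gamma)
\quad\text{and}\quad
\kappa(\Lambda)\cup\kappa(\Lambda)^2\cup\kappa(\Lambda)\,\{0,1\}^+\kappa(\Lambda),$$
respectively. Keep all operations.

By induction over the circuit, all words of $L'$ are framed, and $\kappa(u)\in L'$ iff $u\in L$. The only case needing an argument is concatenation. If $\kappa(u)=xy$ with $x\in L_1'$ and $y\in L_2'$, then $y$ begins with a code word. By (a), we have $u=u_1u_2$ with $x=\kappa(u_1)$ and $y=\kappa(u_2)$, and the induction hypothesis applies.

Using (a) and (b), we conclude that the words of $\mathit{Good}'$ avoiding $\mathit{Bad}'\cup J$ are exactly the words $\kappa(u)$ where $u\in\mathit{Good}$ avoids $\mathit{Bad}$.

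By Step 1, we can extend $D_1\cup D_2$ by cycle-free inclusive rules so that two distinct identifiers $\mathtt{GOOD}$ and $\mathtt{BAD}$ denote $\mathit{Good}'$ and $\mathit{Bad}'\cup J$. Add the third exclusive rule
$$\eta_T\leftarrow\mathtt{GOOD}\ \mathbf{unless\ contain}\ \mathtt{BAD}.$$
The witnesses are the traces with a factor $\kappa(u)$ as above. The code words and $J$ take a number of rules polynomial in $|\Gamma|$, and each definition of the circuit takes a constant number more. ∎

**Step 3: encoding tilings.** Fix a tiling system and $n\ge1$. Put $N=2^n$ and $K=2^N$. Let $\Gamma$ be the disjoint union of three *classes*: the bits $\mathbb B=\{0,1\}$, the separators $\mathit{Sep}=\{\#,\diamond\}$, and the tiles $\Theta$. In this step, $0$ and $1$ are letters of $\Gamma$.

Let $\langle i\rangle$ be the $N$-bit representation of $i\bmod K$, least significant bit first. The *encoding* of a tiling is the concatenation of the blocks
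$$\sigma_i\,\langle i\rangle\,t_i\,\langle i\rangle^R\qquad(0\le i<rK),$$
where $\sigma_i=\diamond$ if $K$ divides $i$, and $\sigma_i=\#$ otherwise.

**Example 2.** For $n=1$, the first row is encoded as
$$\diamond\,00\,t_0\,00\ \ \#\,10\,t_1\,01\ \ \#\,01\,t_2\,10\ \ \#\,11\,t_3\,11 .$$
The tile below $t_1$ lies in the block $\#\,10\,t_5\,01$. The factor $10\,t_1\cdots t_5\,01$ contains exactly one $\diamond$, and its first two letters mirror its last two. These two properties will identify vertical neighbors.

The addresses are exponentially long, but small circuits can compare them.

**Lemma 6.** *Let $X\subseteq\Gamma$. Starting from $X$, the languages*
$$M(X)=\bigcup_{0\le d<N}\mathbb B^d X\,\mathbb B^d
\quad\text{and}\quad
E=\{u\,z\,u^R:u\in\mathbb B^N,\ z\in\Gamma^+\}$$
*can be obtained with $O(n)$ definitions.*

*Proof.* First define $\mathbb B^{2^j}$ for all $j<n$ by squaring. Then put
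$$
\begin{aligned}
M_0&=X, & M_{j+1}&=M_j\cup\mathbb B^{2^j}M_j\,\mathbb B^{2^j},\\
E_0&=0\,\Gamma^+0\ \cup\ 1\,\Gamma^+1,\qquad & E_{j+1}&=E_j\cap\mathbb B^{2^j}E_j\,\mathbb B^{2^j}.
\end{aligned}
$$
By induction, $M_j$ is the union of the $\mathbb B^dX\mathbb B^d$ with $d<2^j$. So $M_n=M(X)$.

We claim that $E_j=\{uzu^R:u\in\mathbb B^{2^j},z\in\Gamma^+\}$. This holds for $j=0$. If it holds for $j$, the words of $\mathbb B^{2^j}E_j\mathbb B^{2^j}$ are those of the form $x\,u\,z\,u^R\,y$ with $x,u,y\in\mathbb B^{2^j}$ and $z\in\Gamma^+$. Such a word lies in $E_j$ iff $y=x^R$, that is, iff it equals $(xu)z(xu)^R$. This proves the claim, and $E_n=E$. ∎

We let
$$\mathit{Good}=\diamond\,0^N I\,0^N\ \Gamma^+\ \#\,1^N F\,1^N$$
and $\mathit{Bad}=B_1\cup\dots\cup B_6$. Each $B_k$ is the union of the languages in item $k$ below.

1. *Block structure:* $x\,\Gamma^{2N+1}y$ for all letters $x,y$ from different classes.
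2. *Mirrored addresses:* $x\,M(\Theta)\,y$ for all bits $x\ne y$.
3. *Counting:* $x\,\mathit{Sep}\,x$ for all bits $x$, and $x'x\,M(\mathit{Sep})\,yy'$ for all bits $x',x,y,y'$ such that exactly one of the conditions $x'\ne y'$ and $(x,y)=(1,0)$ holds.
4. *Row markers:* $x\,\mathbb B^{N-1}\sigma\,\mathbb B^{N-1}y$ for all bits $x,y$ and separators $\sigma$ such that exactly one of the conditions $\sigma=\diamond$ and $(x,y)=(1,0)$ holds.
5. *Horizontal neighbors:* $t\,\mathbb B^N\#\,\mathbb B^Nt'$ for all $(t,t')\in\Theta^2\setminus H$.
6. *Vertical neighbors:* $E\cap\bigl(\mathbb B^N\,t\,\Lambda^+\diamond\Lambda^+\,t'\,\mathbb B^N\bigr)$ for all $(t,t')\in\Theta^2\setminus V$.

By Lemma 6, a circuit for $\mathit{Good}$ and $\mathit{Bad}$ can be computed in polynomial time. For a fixed tiling system it has length $O(n)$.

**Lemma 7.** *The words of $\mathit{Good}$ that avoid $\mathit{Bad}$ are exactly the encodings of tilings of width $K$.*

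*Proof.* Let $z\in\mathit{Good}$. We determine what it means for $z$ to avoid each $B_k$, given that it avoids the earlier ones.

*Item 1.* The word avoids $B_1$ iff its sequence of classes has period $2N+2$. Given the prefix and suffix prescribed by $\mathit{Good}$, this holds iff $z$ is a sequence of blocks
$$\sigma_i\,u_i\,t_i\,v_i\in\mathit{Sep}\ \mathbb B^N\,\Theta\ \mathbb B^N\qquad(0\le i<\ell).$$
We then have $\sigma_0=\diamond$, $u_0=0^N$, $t_0\in I$, $u_{\ell-1}=1^N$, and $t_{\ell-1}\in F$.

*Item 2.* The factors in $\mathbb B\,M(\Theta)\,\mathbb B$ connect the pairs of bits of one block at equal distance from its tile. So $z$ avoids $B_2$ iff $v_i=u_i^R$ for all $i$.

*Item 3.* Number the bits of an address from $0$. At distance $d+1$ from $\sigma_{i+1}$, we find bit $d$ of $u_i$ on the left and bit $d$ of $u_{i+1}$ on the right. Hence avoiding $B_3$ says two things about the passage from $u_i$ to $u_{i+1}$. Bit $0$ changes, and for $d\le N-2$, bit $d+1$ changes iff bit $d$ changes from $1$ to $0$. This is incrementation modulo $K$. So $z$ avoids $B_3$ iff $u_i=\langle i\rangle$ for all $i$. In that case $K$ divides $\ell$, because $u_{\ell-1}=1^N$.

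*Item 4.* Around $\sigma_{i+1}$, the bits $x$ and $y$ are the most significant bits of $\langle i\rangle$ and $\langle i+1\rangle$. They equal $(1,0)$ iff $K$ divides $i+1$. So $z$ avoids $B_4$ iff all separators are as in an encoding.

*Item 5.* The word avoids $B_5$ iff $(t_i,t_{i+1})\in H$ whenever $\sigma_{i+1}=\#$. This is the horizontal condition.

*Item 6.* The factors in $\mathbb B^N\Theta\,\Lambda^+\diamond\Lambda^+\Theta\,\mathbb B^N$ are those of the form $u_it_i\cdots t_jv_j$ such that $(i,j]$ contains exactly one multiple of $K$. Such a factor lies in $E$ iff $v_j=u_i^R$, that is, iff $i\equiv j\pmod K$. Together these conditions say $j=i+K$. So $z$ avoids $B_6$ iff the vertical condition holds.

Thus a word of $\mathit{Good}$ avoids $\mathit{Bad}$ iff it encodes a tiling. Finally, every encoding has at least $K\ge4$ blocks and has the required first and last block, so it lies in $\mathit{Good}$. ∎

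*Proof of Theorem 3.* Hardness follows from Proposition 1(2) and Lemmas 5 and 7.

For the length of witnesses, we use a fixed tiling system that counts in binary. A tile holds a bit $x$ and an incoming carry $y$. Its right neighbor has carry $x\wedge y$, and its lower neighbor has bit $x+y\bmod 2$. With flags as in the proof of Proposition 1, we require carry $1$ in the first column, bit $0$ in the first row, and bit $1$ in the last row.

In a tiling of width $K$, row $j$ then represents $j\bmod 2^K$, where rows are counted from $0$. So tilings exist, and all of them have at least $2^K=2^{2^{2^n}}$ rows. Lemmas 5 and 7 yield the required specification with $O(n)$ rules. ∎

Theorems 2 and 3 together prove Theorem 1.

### 3.3 Without Nested Exclusion, Cycle-Free Data-Free Satisfiability is NExpTime-Complete

In the preceding reduction, the excluded identifier $\mathtt{BAD}$ depends on other exclusive rules. Without such nesting, both conjectures of [7] hold.

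**Theorem 4.** *Satisfiability of cycle-free data-free specifications of exclusion depth at most one is NExpTime-complete. A satisfiable specification of this kind with height $h$ has a witness with at most $2^h$ events. Hardness holds with two event identifiers and a single exclusive rule.*

*Proof.* For the upper bound, we use derivation trees as in [8]. Let $\tau$ be a witness, and unfold the derivation of one target interval. An interval produced by an inclusive rule has the two matched intervals as its children. An interval produced by an exclusive rule has the copied interval as its only child. The leaves are events, and there are at most $2^h$ of them. Let $\tau'$ consist of these events.

Inclusive rules are monotone, and excluded identifiers depend on inclusive rules only. Hence every interval with an excluded identifier in $T[\![D]\!]\tau'$ is also in $T[\![D]\!]\tau$. So no application of an exclusive rule in the tree is blocked on $\tau'$. By induction from the leaves, all intervals of the tree are in $T[\![D]\!]\tau'$, and $\tau'$ is a witness. We can guess it, with timestamps at most $2^h$, and evaluate $D$ on it in exponential time.

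The lower bound of [7] nests exclusive rules, so we need another reduction. Keep $D_1$ and replace $D_2$ by
$$
\begin{aligned}
&\mathtt{X}\leftarrow\mathtt{TWO},\qquad\mathtt{X}\leftarrow\mathtt{LONG},\\
&\mathtt{SHORT}\leftarrow\mathtt{ALL}\ \mathbf{unless\ contain}\ \mathtt{X},\\
&\mathtt{STEP}\leftarrow\mathtt{LT}\ \mathbf{coincide}\ \mathtt{SHORT},\\
&\mathtt{ZERO}\leftarrow a\ \mathbf{coincide}\ \mathtt{SHORT},\qquad
\mathtt{ONE}\leftarrow b\ \mathbf{coincide}\ \mathtt{SHORT}.
\end{aligned}\tag{4}
$$
Now $\mathtt{ZERO}$, $\mathtt{ONE}$, and $\mathtt{STEP}$ denote $\{0\}$, $\{1\}$, and $\{0,1\}^2$. The rules (3) still implement concatenation of subsets of $\{0,1\}^+$.

Suppose a circuit builds $L$ from the singletons of letters in $\Lambda$ alone. The injective morphism $\kappa$ commutes with union, intersection, and concatenation. So further inclusive rules make $\eta_T$ denote $\kappa(L)$, and the specification is satisfiable iff $L\ne\emptyset$.

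It remains to describe square tilings by such a circuit. For $U\subseteq\Lambda^\ell$, let $A_k(U)$ be the set of words in $\Lambda^{\ell+k-1}$ whose factors of length $\ell$ all lie in $U$. We have
$$A_1(U)=U,\qquad A_{j+k}(U)=A_j(U)\,\Lambda^k\ \cap\ \Lambda^jA_k(U).$$
By doubling and incrementing the index, $A_k(U)$ is obtained from $U$ and $\Lambda$ with $O(\log k)$ definitions.

Given a tiling system and $n\ge1$, put $K=2^n$, $m=K(K+1)$, and $\Lambda=\Theta\cup\{\#\}$. Let $U_H$ contain the words $xy\in\Lambda^2$ with $(x,y)\in H$ or $\#\in\{x,y\}$. Let $U_V$ be the union of the languages $x\Lambda^Ky$ for $(x,y)\in V\cup\{(\#,\#)\}$. Then
$$L=(\Theta^K\#)^K\ \cap\ I\,\Lambda^{m-3}F\,\#\ \cap\ A_{m-1}(U_H)\ \cap\ A_{m-K-1}(U_V)$$
consists of the tilings of width $K$ with $K$ rows, written with $\#$ after each row. Its circuit can be computed in polynomial time, so Proposition 1(1) gives hardness. ∎

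**Remark 1.** The rules (4) also show that the undecidability theorem of [7], for specifications with cycles, needs only one exclusive rule. As there, take two context-free grammars in Chomsky normal form, with disjoint nonterminals and without the empty word. We may assume their alphabet is $\{0,1\}$. Translate terminal productions into copy rules from $\mathtt{ZERO}$ and $\mathtt{ONE}$, and binary productions into the rules (3). In the fixed point, each nonterminal denotes the language it generates. A **coincide** rule on the two start symbols then tests whether the languages intersect, which is undecidable [1].

### 3.4 Cycle-Free Satisfiability with Finite Data is 2ExpSpace-Complete

In nfer with finite data [8], events and intervals also carry a *map*, a partial function from $\mathcal I$ to $\{0,\dots,k-1\}\cup\{\mathit{true},\mathit{false}\}$. The set $\mathcal I$ and the bound $k$, written in binary, are part of the input. Each rule has a predicate $\Phi$ and an update $\Psi$ on pairs of maps. They are given by expressions over comparisons, Boolean operators, and arithmetic modulo $k$.

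An inclusive rule matches intervals with maps $M_1,M_2$ only if $\Phi(M_1,M_2)$ holds, and the new interval carries $\Psi(M_1,M_2)$. In an exclusive rule, an interval $i_2\neq i_1$ blocks $i_1$ only if their maps also satisfy $\Phi(M_1,M_2)$, and the new interval carries $\Psi(M_1,\emptyset)$. Input events may carry arbitrary maps. We do not impose the optional minimality constraint of [8].

**Theorem 5.** *Satisfiability of cycle-free nfer specifications with finite data, without the minimality constraint, is 2ExpSpace-complete.*

*Proof.* For hardness, use the specifications of Theorem 3 with $\Phi$ always true and $\Psi$ always empty. Their exclusive rules have $\eta_1\ne\eta_2$, so the maps of the input events have no effect.

For the upper bound, we move the maps into the identifiers. The new identifiers include all pairs $(\eta,M)$, and the new event identifiers are the pairs with $\eta\in\Sigma$. An inclusive rule is replaced by the rules
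$$(\eta,\Psi(M_1,M_2))\leftarrow(\eta_1,M_1)\oplus(\eta_2,M_2)$$
for all $M_1,M_2$ that satisfy $\Phi$.

For each exclusive rule and each map $M_1$, take fresh identifiers $X,Y$ and add the following rules.

- $X\leftarrow(\eta_2,M_2)$ for each $M_2$ with $\Phi(M_1,M_2)$ and $(\eta_2,M_2)\ne(\eta_1,M_1)$.
- $Y\leftarrow(\eta_1,M_1)\ \mathbf{unless}\ \ominus\ (\eta_1,M_1)$ if $\eta_1=\eta_2$ and $\Phi(M_1,M_1)$ holds, and $Y\leftarrow(\eta_1,M_1)$ otherwise.
- $(\eta,\Psi(M_1,\emptyset))\leftarrow Y\ \mathbf{unless}\ \ominus\ X$.

The rule for $Y$ accounts for blocking intervals with the same identifier and map as $i_1$, and $X$ collects all the others. Finally, copy every $(\eta_T,M)$ to a fresh target.

By induction along $G(D)$, a span is labeled $(\eta,M)$ in the new specification iff the original one derives it with identifier $\eta$ and map $M$ on the corresponding trace. So satisfiability is preserved.

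If the original instance has length $n$ and height $h\le n$, the new data-free specification is cycle-free, has size $2^{n^{O(1)}}$, and has height at most $2h+1$. It can be computed in exponential time. By Theorem 2, its satisfiability is decidable in space $\bigl(2^{n^{O(1)}}\bigr)^{2^{O(n)}}$, which is doubly exponential in $n$. ∎

## 4 Universality of Data-Free nfer

A specification is *universal* if every nonempty trace over $\Sigma$ is a witness. This problem was proposed in [7] as a way to detect faulty specifications. It is much easier than satisfiability, because an atomic interval at the first timestamp cannot depend on later events.

**Theorem 6.** *Universality of data-free nfer is coNP-complete, both for general and for cycle-free specifications.*

*Proof.* Let $t$ be the first timestamp of a trace $\tau$, and let $\tau_t$ consist of the events at time $t$. For a pool $\pi$ whose timestamps are all at least $t$, let $\pi_t$ be the set of its intervals that start and end at $t$. We claim that applying a rule commutes with the restriction $\pi\mapsto\pi_t$.

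For an inclusive rule other than **slice**, the produced interval covers both matched intervals. It thus has the form $(\eta,t,t)$ iff both of them lie in $\pi_t$. For **slice**, both matched intervals end strictly after $t$, and so does the result. An exclusive rule produces $(\eta,t,t)$ only from $(\eta_1,t,t)$. An interval that blocks the latter ends no later than $t$ and therefore lies in $\pi_t$. This proves the claim.

Restriction also commutes with unions, so $(T[\![D]\!]\tau)_t=T[\![D]\!]\tau_t$. Hence $D$ is universal iff every trace with a single timestamp is a witness. A counterexample is then given by a nonempty subset of $\Sigma$ and can be checked in polynomial time.

For hardness, we reduce from propositional validity. Let $\Sigma$ consist of the variables of a formula and one extra identifier, so that every assignment is represented by a nonempty set. Copy all event identifiers to $\mathtt{PT}$, and introduce an identifier for each compound subformula. Implement disjunction by two copy rules, conjunction by **coincide**, and the negation of $\psi$ by a rule with right-hand side $\mathtt{PT}\ \mathbf{unless\ contain}\ \psi$. This specification is cycle-free. It labels $(i,i)$ with a subformula iff the assignment given by $w_i$ satisfies it. With the whole formula as target, it is universal iff the formula is valid. ∎

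## 5 Conclusion and Future Work

We have shown that satisfiability of cycle-free nfer is 2ExpSpace-complete, both without data and with finite data. In the data-free case, the complexity rises from NExpTime to 2ExpSpace between exclusion depths one and two, and deeper nesting adds nothing. In our algorithm, the doubly exponential cost comes from repeated products of automata, while an avoidance gate adds only three states.

Some cases remain open. We have tight bounds for cycle-free data-free specifications with one exclusive rule and with three or more. With exactly two, our results give only NExpTime-hardness and membership in 2ExpSpace. Our lower bounds also rely on **contain**, so specifications that exclude only by **after** and **follow** may be easier. Finally, we have not considered satisfiability under the minimality constraint.

## References

1. Y. Bar-Hillel, M. Perles, and E. Shamir. On formal properties of simple phrase structure grammars. *Zeitschrift für Phonetik, Sprachwissenschaft und Kommunikationsforschung* 14, 1961.
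2. L. Bozzelli, A. Molinari, A. Montanari, A. Peron, and P. Sala. Satisfiability and model checking for the logic of sub-intervals under the homogeneity assumption. *Logical Methods in Computer Science*, 2022. arXiv:2006.04652.
3. D. Della Monica, A. Montanari, G. Puppis, and P. Sala. The logic of prefixes and suffixes is elementary under homogeneity. In *LICS*, 2023. arXiv:2304.11483.
4. M. Fürer. The complexity of the inequivalence problem for regular expressions with intersection. In *ICALP*, 1980.
5. H. B. Hunt III. The equivalence problem for regular expressions with intersection is not polynomial in tape. Technical Report 73-161, Cornell University, 1973.
6. S. Kauffman, K. Havelund, and R. Joshi. nfer – a notation and system for inferring event stream abstractions. In *RV*, 2016.
7. S. Kauffman, K. G. Larsen, and M. Zimmermann. The complexity of data-free nfer. arXiv:2407.03155. Extended version of a paper in *RV*, 2024.
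8. S. Kauffman and M. Zimmermann. The complexity of evaluating nfer. *Science of Computer Programming*, 2024. arXiv:2202.13677.
9. A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. In *Symposium on Switching and Automata Theory*, 1972.
10. F. Schwarzentruber. The complexity of tiling problems. arXiv:1907.00102, 2019.
11. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
12. P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, pages 331–363, 1997.
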